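# CRITICAL DIMENSIONS AND NON-BOREL CONVERGENCE CONDITIONS FOR AN ITERATIVE ALGORITHM WITH THREE RESOLVENT PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Jung's explicit algorithm for a common solution of a monotone inclusion, a variational inequality and a fixed point problem, when its three sequences of resolvent parameters may tend to zero. The other control sequences are arbitrary, subject to Jung's conditions. Call the parameters admissible in a Hilbert space $H$ if the algorithm converges strongly to the prescribed solution for all data in $H$. For each $m\ge1$ we construct parameters which are admissible exactly when $\dim H\le 2m$. We also prove that, if $\dim H\ge3$, the admissible parameters do not form a Borel set, or even an analytic set. In such spaces the lower bounds in Jung's theorem therefore cannot be replaced by any necessary and sufficient condition built from countably many sums, limits and inequalities.

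*2020 Mathematics Subject Classification.* 47H05, 47J25, 42A05, 03E15.

*Key words and phrases.* Maximal monotone operator, pseudocontractive mapping, resolvent parameters, periodic orbit, analytic set.

## 1. Introduction

Consider a nonempty closed convex set $C$ in a real Hilbert space $H$, a maximal monotone operator $B$ with domain in $C$, a continuous monotone mapping $A:C\to H$ and a continuous pseudocontractive mapping $T:C\to C$. Write $VI(C,A)$ for the set of $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. We seek a point of
$$\Omega=Fix(T)\cap VI(C,A)\cap B^{-1}0 .$$

In 2021, Jung [7] studied the algorithm
$$x_{n+1}=\beta_nx_n+(1-\beta_n)T_{r_n}\big(\alpha_n\gamma Vx_n+(I-\alpha_n\mu G)J^B_{\lambda_n}A_{\nu_n}x_n\big).\tag{1.1}$$
Here $T_r$, $J^B_\lambda$ and $A_\nu$ are the resolvents of the three problems, $V$ is Lipschitzian, and $G$ is Lipschitzian and strongly monotone. The full assumptions are listed in Section 3. He proved strong convergence to the point $q\in\Omega$ determined by
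$$\langle(\mu G-\gamma V)q,p-q\rangle\ge0,\quad\forall p\in\Omega,\tag{1.2}$$
provided that
$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad0<\liminf\beta_n\le\limsup\beta_n<1,\tag{1.3}$$
and that each of $\{r_n\}$, $\{\lambda_n\}$, $\{\nu_n\}$ is bounded away from zero and has differences tending to zero. The use of these three variable parameters is singled out as a new feature in [7, Remark 3.8].

Much work has gone into weakening control conditions of this kind. Halpern [6] found necessary conditions on the anchor weights, and Suzuki [12] showed that they are sufficient for an averaged iteration. For anchored methods with one and two resolvents, see Wang and Cui [13] and Boikanyo and Moroşanu [2]. The recent preprint [1] gives sharp thresholds, relative to the anchor weights, for vanishing resolvent parameters in related viscosity schemes. In continuous time, Cominetti, Peypouquet and Sorin [3] showed by a planar example that an irregular Tikhonov parameter can destroy convergence.

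These results suggest looking for the exact condition on $\{r_n\},\{\lambda_n\},\{\nu_n\}$ under which (1.1) converges to $q$ for all data. In this paper we show that there are two obstructions, for every choice of $\{\alpha_n\},\{\beta_n\}$ satisfying (1.3).

First, the answer depends on the dimension in infinitely many ways. For each $m\ge1$ there are parameters tending to zero which work for all data if and only if $\dim H\le2m$ (Corollary 3.3).

Second, when $\dim H\ge3$, no Borel condition on the parameters is both necessary and sufficient (Theorem 3.4). The usual control conditions are all Borel, since they are formed from series, upper and lower limits and countable quantifiers.

To our knowledge, neither obstruction has been observed for resolvent iterations. Both disappear in finite dimensions $d\ge2$ if the three sequences are equal and tend to zero (Proposition 3.6).

Our divergent examples use only a skew linear operator and a half-space. The main work is to prove that, for the parameters we construct, every failure with arbitrary nonlinear data is caused by a periodic orbit of $\dot x\in-Bx$. We extract the orbit with oscillating test functions, as in Nguetseng's two-scale convergence [11], and identify it by Minty's argument [10]. Its rigidity is an instance of the isometric behavior of contraction semigroups on limit sets, due to Dafermos and Slemrod [4].

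## 2. Preliminaries and lemmas

The resolvent $J^B_\lambda=(I+\lambda B)^{-1}$ is firmly nonexpansive on $H$, with fixed point set $B^{-1}0$. For continuous monotone mappings we use the following.

**Lemma 2.1** ([15]). *Let $A:C\to H$ be continuous and monotone, and let $\nu>0$. Each $x\in H$ determines a unique point $z=A_\nu x\in C$ with*
$$\langle y-z,\nu Az+z-x\rangle\ge0,\quad\forall y\in C.$$
*The mapping $A_\nu$ is firmly nonexpansive, and $Fix(A_\nu)=VI(C,A)$.*

For $p\in C$ we have $p=A_\nu(p+\nu Ap)$. This identity, and the monotonicity of $A$, give respectively
$$\|A_\nu x-p\|\le\|x-p\|+\nu\|Ap\|,\tag{2.1}$$
$$\langle Ap,A_\nu x-p\rangle\le\nu^{-1}\|x-A_\nu x\|\,\|A_\nu x-p\|.\tag{2.2}$$
A mapping $T:C\to C$ is pseudocontractive if $I-T$ is monotone. The resolvent $T_r$ of [7] is $(I-T)_r$, and $VI(C,I-T)=Fix(T)$. Thus (2.1) and (2.2) also apply to $T_r$.

**Lemma 2.2** (Minty; see [7, Lemma 2.6]). *For $A$ as above, a point $x\in C$ lies in $VI(C,A)$ if and only if $\langle Ap,x-p\rangle\le0$ for all $p\in C$.*

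**Lemma 2.3** ([14]). *Suppose that $G$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, and $0<\mu<2\eta/\kappa^2$. Put $\tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. Then $I-t\mu G$ is $(1-t\tau)$-Lipschitzian for $0<t\le1$. In particular, $\mu G$ is $\tau$-strongly monotone.*

The *variation* of $\{a_n\}$ on a finite interval $I$ of integers is $\sum_{n\in I}|a_{n+1}-a_n|$. The identity $|a|=2a^+-a$ gives the next lemma.

**Lemma 2.4.** *If $|a_n|\le R$ and $a_{n+1}\le a_n+\epsilon_n$ with $\epsilon_n\ge0$, then the variation of $\{a_n\}$ on $I$ is at most $2R+2\sum_{n\in I}\epsilon_n$.*

A subset of a Polish space is *analytic* if it is a continuous image of a Borel subset of a Polish space. Continuous preimages of analytic sets are analytic. A *tree* is a set of finite sequences of natural numbers which is closed under initial segments. It is *well-founded* if it has no infinite branch. The trees form a closed subset of $\{0,1\}^{\mathbb N^{<\mathbb N}}$.

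**Lemma 2.5** ([8, Section 27.A]). *The set of well-founded trees is not analytic.*

Let $\mathbb T=\mathbb R/\mathbb Z$ and $\mathbf e(s)=e^{2\pi\mathrm is}$. A *gate* is a nonempty proper subset $E$ of $\mathbb T$ which is a finite union of closed arcs of positive length. Let $m(E)$ be the least $m$ for which some function
$$\psi(s)=\sum_{i=1}^m(a_i\cos2\pi k_is+b_i\sin2\pi k_is),\qquad k_i\in\{1,2,\dots\},\tag{2.3}$$
is strictly positive on $E$. For $0<\delta<1$ put $E_\delta=[\delta/2,1-\delta/2]$.

The proof below uses Fejér's extremal polynomial [5] and a two-point averaging of the kind used by Kozma and Oravecz [9].

**Lemma 2.6.** (i) *For $N\ge2$ we have $\lfloor N/2\rfloor\le m(E_{1/N})\le N$. In particular, $m(E)$ is finite for every gate.*

(ii) *Every positive integer equals $m(E_\delta)$ for some $\delta$.*

*Proof.* (i) Let $\psi$ in (2.3) be positive on $E_{1/N}$. Let $\Psi(n)$ be its integral over the arc of length $1/N$ centered at $n/N$. Then $\Psi(n)>0$ for $1\le n<N$, and $\sum_{n=0}^{N-1}\Psi(n)=0$. Hence, for $1\le k\le N/2$,
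$$\sum_{n=0}^{N-1}\Psi(n)\cos\frac{2\pi kn}N=\sum_{n=1}^{N-1}\Psi(n)\Big(\cos\frac{2\pi kn}N-1\Big)<0 .$$
Since $\Psi$ is a combination of the characters $\mathbf e(\pm k_in/N)$, some $k_i$ is congruent to $\pm k$ modulo $N$. This gives the lower bound.

For the upper bound, put $p_k=\sin\frac{k\pi}{N+1}$ and $P(s)=\sum_{k=1}^Np_k\mathbf e(ks)$. From $p_{k-1}+p_{k+1}=2p_k\cos\frac\pi{N+1}$ we get
$$\int_{\mathbb T}|P|^2\cos2\pi s\,ds=\cos\frac\pi{N+1}\int_{\mathbb T}|P|^2ds .$$
So $(\cos\frac\pi N-\cos2\pi s)|P(s)|^2$ has degree at most $N$, has negative mean, and is nonnegative on $E_{1/N}$. Subtracting its mean gives the required $\psi$. Finally, every gate lies in a translate of some $E_{1/N}$.

(ii) The function $m(E_\delta)$ is nonincreasing in $\delta$. It equals $1$ for $\delta>1/2$, as $-\cos2\pi s$ shows. Given $m\ge1$, let $\delta_*=\inf\{\delta:m(E_\delta)\le m\}$, which is positive by (i). A continuous function that is positive on $E_{\delta_*}$ is positive on a larger arc, so $m(E_{\delta_*})>m$.

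Take $\delta_n\downarrow\delta_*$ and functions $\psi_n$ of the form (2.3) that are positive on $E_{\delta_n}$. After passing to a subsequence, each of the $m$ frequencies is constant or tends to infinity. For each frequency $k$ of the second kind, replace $\psi_n(s)$ by
$$\tfrac12\big(\psi_n(s+\tfrac1{4k})+\psi_n(s-\tfrac1{4k})\big).$$
This removes the frequency $k$ and creates no new one. The resulting functions lie in a fixed finite-dimensional space and are positive on $E_{\delta_n'}$, where $\delta_n'\to\delta_*$. Normalizing and taking a subsequential limit, we find $\psi\ne0$ with at most $m$ frequencies which is nonnegative on $E_{\delta_*}$.

The function $\psi$ has finitely many zeros. By Dirichlet's approximation theorem, there is $k\ge1$ such that $\cos2\pi ks>0$ at all of them. Then $\psi+\varepsilon\cos2\pi ks$ is positive on $E_{\delta_*}$ for small $\varepsilon>0$. Hence $m(E_{\delta_*})=m+1$. □

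## 3. Iterative algorithms with vanishing parameters

The following conventions are in force from now on.

- $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ are fixed sequences satisfying (1.3).
- $h_n=(1-\beta_n)\alpha_n$, $\ t_n=\sum_{k<n}h_k$, and $I_j=\{n:j\le t_n<j+1\}$. Thus $h_n$ is comparable to $\alpha_n$, and $\sum_{n\in I_j}h_n\to1$.
- $\bar h_j=\sup\{h_n:t_{n+1}>j\}$, and $\{M_j\}$ is a nondecreasing sequence of positive integers with $M_j\to\infty$ and $M_j^8\bar h_j\to0$. One may take $M_j=\lceil\bar h_j^{-1/9}\rceil$.
- A *problem in $H$* consists of $C,A,B,T$ as in Section 1 with $\Omega\ne\emptyset$, a mapping $G:C\to H$ and a number $\mu$ as in Lemma 2.3, an $l$-Lipschitzian mapping $V:C\to H$, a number $\gamma\ge0$ with $\gamma l<\tau$, and a point $x_0\in C$. This includes all the data allowed in [7].
- $q$ is the unique solution of (1.2), and $D$ is the closed convex set $Fix(T)\cap VI(C,A)$.
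- A *schedule* is a point $\{(r_n,\lambda_n,\nu_n)\}$ of the Polish space $\mathcal P=((0,\infty)^3)^{\mathbb N}$, with the product topology.
- A schedule *solves* a problem if (1.1) converges strongly to $q$. It is *admissible in $H$* if it solves every problem in $H$.

Translating a problem, we may assume that $q=0$. With $g=\gamma V0-\mu G0$, we then have $\langle g,p\rangle\le0$ for all $p\in\Omega$. Put
$$w_n=A_{\nu_n}x_n,\quad u_n=J^B_{\lambda_n}w_n,\quad y_n=u_n+\alpha_n(\gamma Vx_n-\mu Gu_n),\quad z_n=T_{r_n}y_n,$$
$$d_n^2=\|x_n-w_n\|^2+\|w_n-u_n\|^2+\|y_n-z_n\|^2 .$$
For $0\le t\le1$, let $X_j(t)=x_n$ when $j+t\in[t_n,t_{n+1})$. The letter $K$ and the symbol $O(\cdot)$ refer to constants which may depend on the problem and on fixed test objects, but not on $n$ or $j$.

We begin with estimates that need no lower bound on the parameters.

**Proposition 3.1.** *For a bounded schedule and a problem with $q=0$, the following hold.*

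(1) *The sequences $\{x_n\},\{w_n\},\{u_n\},\{y_n\},\{z_n\}$ are bounded. Moreover, $\sum_{n\in I_j}d_n^2=O(1)$, and $\{\|x_n\|^2\}$ has variation $O(1)$ on $I_j$.*

(2) *If $x_n\not\to0$, there is an interval $U=[b_0,b_1)\subset[0,1)$ with $\limsup_j\int_U\langle g,X_j(t)\rangle dt>0$.*

(3) *For each $p\in C$,*
$$\langle Ap,x_n-p\rangle\le Kd_n/\nu_n,\qquad\langle p-Tp,x_n-p\rangle\le K(d_n/r_n+\alpha_n).$$

(4) *Put $\epsilon_n=\alpha_n+r_n+\nu_n+\lambda_n^2+d_n^2$. Uniformly for $(p,b)$ in a compact subset of the graph of $B$,*
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2(1-\beta_n)\lambda_n\langle b,x_n-p\rangle+K\epsilon_n.\tag{3.1}$$

*Proof.* (1) Let $\sigma=\tau-\gamma l$. Lemma 2.3 gives $\|y_n\|\le(1-\sigma\alpha_n)\|x_n\|+\alpha_n\|g\|$. By induction, $\|x_n\|\le\max\{\|x_0\|,\|g\|/\sigma\}$, and the other sequences are bounded too.

Since $\mu G-\gamma V$ is $\sigma$-strongly monotone and $\|x_n-u_n\|\le2d_n$,
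$$\|y_n\|^2\le\|u_n\|^2+2\alpha_n\big(\langle g,x_n\rangle-\sigma\|x_n\|^2\big)+K(\alpha_nd_n+\alpha_n^2).$$
Each of the three resolvents $R$ satisfies $\|Rx\|^2\le\|x\|^2-\|x-Rx\|^2$. We combine these inequalities, absorb $K\alpha_nd_n$ into $\frac12d_n^2+K'\alpha_n^2$, and use the convexity of $\|\cdot\|^2$. For some $c>0$ this gives
$$\|x_{n+1}\|^2\le(1-2\sigma h_n)\|x_n\|^2+2h_n\langle g,x_n\rangle-cd_n^2+Kh_n^2.\tag{3.2}$$
Summation over $I_j$ and Lemma 2.4 prove (1).

(2) Multiply (3.2) by $e^{2\sigma(t_{n+1}-j)}$ and sum. Uniformly in $s\in[0,1]$,
$$e^{2\sigma s}\|X_j(s)\|^2\le\|X_j(0)\|^2+2\int_0^se^{2\sigma t}\langle g,X_j(t)\rangle dt+O(\bar h_j).$$
Suppose that no interval $U$ has the stated property. Approximating $e^{2\sigma t}\mathbf 1_{[0,s]}(t)$ by nonnegative step functions on a fixed fine grid, we see that the integral is at most $o(1)$, uniformly in $s$. Since $X_j(1)=X_{j+1}(0)$, the case $s=1$ gives $X_j(0)\to0$. The general case then gives $x_n\to0$.

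(3) This follows from (2.2), since $\|x_n-w_n\|\le d_n$ and $\|x_n-z_n\|\le K(d_n+\alpha_n)$.

(4) By continuity, $Ap$ and $p-Tp$ are bounded on the compact set. From (2.1) and $p=J^B_{\lambda_n}(p+\lambda_nb)$,
$$\|w_n-p\|\le\|x_n-p\|+K\nu_n,\qquad\|z_n-p\|\le\|w_n-p-\lambda_nb\|+K(\alpha_n+r_n).$$
Squaring, and using $2\lambda_n\|x_n-w_n\|\le\lambda_n^2+d_n^2$, we get
$$\|z_n-p\|^2\le\|x_n-p\|^2-2\lambda_n\langle b,x_n-p\rangle+K\epsilon_n .$$
Convexity gives (3.1). □

We now define our schedules. Fix a gate $E$ and frequencies $\omega_j\in[1,2]$, $j\ge0$. Call $n\in I_j$ a *pulse* if $[t_n,t_{n+1})$ contains a point $j+i/M_j^5$ such that $i$ is an integer, $1\le i<M_j^5$, and $\omega_ji/M_j\in E$ modulo $1$. For $n\in I_j$ put
$$\lambda_n=M_j^4\alpha_n,\qquad r_n=\nu_n=\begin{cases}M_j^{-2}&\text{if $n$ is a pulse},\\2^{-n}&\text{otherwise}.\end{cases}\tag{3.3}$$
All three sequences tend to zero, and so do their differences. Thus (3.3) meets every requirement of [7, Theorem 3.4] except the lower bounds. Moreover,
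$$(1-\beta_n)\lambda_n=M_j^4h_n\ \ (n\in I_j),\qquad\sum_{n\in I_j}\lambda_n^2\to0,\qquad\sum_{n\in I_j}\epsilon_n=O(M_j^3).\tag{3.4}$$

Informally, during $I_j$ the iterates follow $\dot x\in-Bx$ for time $M_j^4$. They are tested against $A$ and $T$ whenever a clock of frequency $\omega_j$ points into $E$.

**Theorem 3.2.** *Consider the schedule* (3.3).

(1) *It is admissible in $H$ if $\dim H\le2m(E)$. It is admissible in every Hilbert space if $M_j|\omega_j-\omega|\to\infty$ for every $\omega\in[1,2]$.*

(2) *Suppose that $\dim H>2m(E)$ and that $\liminf_jM_j^4|\omega_j-\omega|=0$ for some $\omega\in[1,2]$. Then the schedule is not admissible in $H$. In fact, there are data with $C=H$, $T=G=I$, $V$ constant, $A$ Lipschitzian and $B$ bounded, linear and skew, for which* (1.1) *has no weak limit, whatever the starting point.*

*Proof of* (1). Suppose that some problem in $H$, with $q=0$, is not solved. Choose $U$ by Proposition 3.1(2). For $\phi\in C(\mathbb T)$ put
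$$\Xi_j\phi=\frac1{|U|}\int_U\phi(\omega_jM_j^4t)X_j(t)\,dt .$$
These operators are uniformly bounded, and $C(\mathbb T)$ is separable. Hence, along a subsequence, $\omega_j\to\omega$ and $\Xi_j\phi\rightharpoonup\Xi\phi$ for all $\phi$, where $\Xi:C(\mathbb T)\to H$ is bounded and linear, and $\langle g,\Xi1\rangle>0$. We stay on this subsequence and write $M=M_j$.

Extend $\Xi$ linearly, and $\langle\cdot,\cdot\rangle$ bilinearly, to the complexifications. Put $c_k=\Xi(\mathbf e(-k\,\cdot))$ for $k\in\mathbb Z$, so that $c_{-k}=\overline{c_k}$. A *kernel* is a smooth, even, nonnegative function $\rho$ on $\mathbb T$ with integral $1$. Each kernel defines a smooth periodic curve in $H$,
$$\xi_\rho(s)=\Xi(\rho(\cdot-s))=\sum_{k\in\mathbb Z}\hat\rho(k)c_k\mathbf e(ks).$$
The rest of the argument has five steps.

**Step 1.** We show that $\xi=\xi_\rho$ satisfies
$$-\omega\xi'(s)\in B\xi(s),\quad\forall s\in\mathbb T.\tag{3.5}$$
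Fix $s$ and $b\in Bp$. Let $\phi=\rho(\cdot-s)$ and $\phi_n=\phi(\omega_jM^4(t_n-j))$. By (3.1),
$$\|x_{n+1}\|^2-\|x_n\|^2-2\langle x_{n+1}-x_n,p\rangle\le-2M^4h_n\langle b,x_n-p\rangle+K\epsilon_n .$$
Multiply by $\phi_{n+1}\ge0$ and sum over the indices with $t_n\in j+U$. The squared norms contribute $O(1)$, by Proposition 3.1(1). Summation by parts and (3.4) give
$$\sum_n(\phi_{n+1}-\phi_n)\langle x_n,p\rangle\le-M^4\sum_nh_n\phi_{n+1}\langle b,x_n-p\rangle+O(M^3).$$
Divide by $M^4|U|$. Replacing the sums by integrals costs $O(M^4\bar h_j)$, and the mean of $\phi(\omega_jM^4t)$ over $U$ tends to $1$. Hence
$$\omega_j\langle\Xi_j\phi',p\rangle\le-\langle b,\Xi_j\phi-p\rangle+o(1).$$
Since $\Xi\phi=\xi(s)$ and $\Xi\phi'=-\xi'(s)$, the limiting inequality can be written as
$$\langle-\omega\xi'(s)-b,\xi(s)-p\rangle\ge-\omega\langle\xi'(s),\xi(s)\rangle .$$
It holds for every pair with $b\in Bp$. Choose $p=p(s)=J_1^B(\xi(s)-\omega\xi'(s))$ and $b=\xi(s)-\omega\xi'(s)-p(s)$. Then
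$$\|\xi(s)-p(s)\|^2\le\omega\langle\xi'(s),\xi(s)\rangle .$$
The right side has integral zero over $\mathbb T$, and the left side is continuous. So $p(s)=\xi(s)$, which is (3.5).

Taking $\rho\equiv1$ gives $0\in Bc_0$. Since $\langle g,c_0\rangle>0$, the point $c_0$ is not in $\Omega$. Therefore
$$c_0\ne0,\qquad c_0\notin D.\tag{3.6}$$

**Step 2.** We show that the vectors $c_k$, $k\in\mathbb Z$, are pairwise orthogonal for the Hermitian inner product.

By (3.5), monotonicity and $0\in B0$, the functions $\|\xi(s)\|$ and $\|\xi(s+a)-\xi(s)\|$ are nonincreasing in $s$. Being periodic, they are constant. Hence $\langle\xi(s),\xi(s')\rangle$ depends only on $s-s'$. Comparing Fourier coefficients gives
$$\hat\rho(k)\hat\rho(k')\langle c_k,\overline{c_{k'}}\rangle=0\qquad(k\ne k').$$
A kernel with sufficiently small support around $0$ has $\hat\rho(k)\hat\rho(k')\ne0$, and the claim follows.

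**Step 3.** We show that $\xi_\rho(s)\in D$ whenever $\phi=\rho(\cdot-s)$ is supported in $E$.

Consider the sampled averages
$$\Xi_j^*\phi=\frac1{M^5|U|}\sum_{i\ge1,\ i/M^5\in U}\phi(\omega_ji/M)\,X_j(i/M^5).$$
For large $j$ we have $\bar h_j<M^{-5}$, so different samples come from different indices of $I_j$. Thus $\Xi_j^*\phi=\sum_n\pi_nx_n$, where the sum runs over pulses in $I_j$, $\ 0\le\pi_n\le KM^{-5}$, and $\sum_n\pi_n\to1$. By the Cauchy–Schwarz inequality,
$$\sum_n\pi_nd_n=O(M^{-5/2}).\tag{3.7}$$

We claim that $\Xi^*_j\phi\rightharpoonup\Xi\phi$. First let $p\in dom(B)$. By (3.1), (3.4) and Lemma 2.4, $\|x_n-p\|^2$ has variation $O(M^4)$ on $I_j$. By Proposition 3.1(1), so does $\langle x_n,p\rangle$. Hence $\phi(\omega_jM^4t)\langle X_j(t),p\rangle$ has variation $O(M^4)$ on $[0,1]$. Its Riemann sum with mesh $M^{-5}$ therefore differs from its integral by $O(1/M)$, that is,
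$$\langle\Xi_j^*\phi-\Xi_j\phi,p\rangle\to0 .$$
Next let $v\perp dom(B)$. Since $u_n\in dom(B)$, we have $|\langle x_n,v\rangle|\le2d_n\|v\|$. So $\langle\Xi_j^*\phi,v\rangle\to0$ by (3.7), while $\langle\Xi\phi,v\rangle=0$ by (3.5). These two kinds of vectors span a dense subspace, and $\{\Xi_j^*\phi\}$ is bounded. This proves the claim.

In particular, $\Xi\phi\in C$. At a pulse, $r_n=\nu_n=M^{-2}$. So for $p\in C$, Proposition 3.1(3) and (3.7) give
$$\sum_n\pi_n\langle Ap,x_n-p\rangle\le KM^{-1/2},\qquad\sum_n\pi_n\langle p-Tp,x_n-p\rangle\le K(M^{-1/2}+\bar h_j).$$
Passing to the limit and applying Lemma 2.2 to $A$ and to $I-T$, we get $\Xi\phi\in D$.

For a kernel with small support, $\xi_\rho$ therefore takes a value in $D$, while its mean $c_0$ is not in $D$. Thus
$$c_k\ne0\quad\text{for some }k\ne0.\tag{3.8}$$

**Step 4.** We show that $\dim H>2m(E)$.

We may assume that $\dim H=d<\infty$. By Step 2, at most $d$ of the vectors $c_k$ are nonzero. Since $c_0\ne0$ and $c_{-k}=\overline{c_k}$, the curve $\xi_0(s)=\sum_kc_k\mathbf e(ks)$ is a trigonometric polynomial with at most $(d-1)/2$ positive frequencies.

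Shrinking the support of $\rho$ in Step 3 shows that $\xi_0(s)\in D$ on the interior of $E$, and hence on $E$. By (3.6), there is $v\in H$ with $\langle v,y-c_0\rangle>0$ for all $y\in D$. The function $\langle v,\xi_0(s)-c_0\rangle$ has the form (2.3) and is positive on $E$. So $m(E)\le(d-1)/2$.

**Step 5.** We show that $M_j|\omega_j-\omega|$ is bounded along the subsequence.

By (3.8), we can choose $k\ne0$ and a kernel with $\hat\rho(k)c_k\ne0$. Let $\xi=\xi_\rho$. For $a\in\mathbb T$ put $s_n=\omega M^4(t_n-j)+a$. Apply (3.1) with $p=\xi(s_{n+1})$ and $b=-\omega\xi'(s_{n+1})$. These pairs lie in a compact subset of the graph of $B$, and Taylor's formula gives $p+M^4h_nb=\xi(s_n)+O(\lambda_n^2)$. Hence
$$\|x_{n+1}-\xi(s_{n+1})\|^2\le\|x_n-\xi(s_n)\|^2+K\epsilon_n,\qquad n\in I_j,$$
uniformly in $a$.

Recall that $\|\xi\|$ is constant. By Lemma 2.4, (3.4) and Proposition 3.1(1), the sequence $\langle x_n,\xi(s_n)\rangle$ has variation $O(M^3)$ on $I_j$. Multiplying by $\mathbf e(ka)$ and integrating in $a$, we obtain the same bound for
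$$F_n=\hat\rho(k)\,\mathbf e\big(-k\omega M^4(t_n-j)\big)\langle x_n,c_{-k}\rangle .$$
Let $F(t)=F_n$ for $j+t\in[t_n,t_{n+1})$. Then
$$\hat\rho(k)\big\langle\Xi_j(\mathbf e(-k\,\cdot)),c_{-k}\big\rangle=\frac1{|U|}\int_U\mathbf e\big(-k(\omega_j-\omega)M^4t\big)F(t)\,dt+O(M^4\bar h_j).$$
The left side tends to $\hat\rho(k)\|c_k\|^2\ne0$. If $\omega_j\ne\omega$, integration by parts bounds the integral by $KM^3/(M^4|\omega_j-\omega|)$. So $M|\omega_j-\omega|$ is bounded.

Steps 4 and 5 prove (1).

*Proof of* (2). Let $m=m(E)$, and choose $\psi$ as in (2.3) with $\psi\ge2$ on $E$. Take orthonormal vectors $f_0,f_1,f_1',\dots,f_m,f_m'$. Define
$$Bf_i=-2\pi k_i\omega f_i',\qquad Bf_i'=2\pi k_i\omega f_i\qquad(1\le i\le m),$$
and let $B=0$ on the orthogonal complement of these $2m$ vectors. Put
$$v=f_0-\sum_{i=1}^m(a_if_i+b_if_i'),\qquad Ax=\langle x,v\rangle^+v .$$
Let $C=H$, $T=G=I$, $\mu=\gamma=1$ and $V\equiv f_0$. Then $\Omega=\{x\in\ker B:\langle x,f_0\rangle\le0\}$ and $q=0$. The curve
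$$\xi(s)=f_0+\sum_{i=1}^m\big(\cos(2\pi k_is)f_i+\sin(2\pi k_is)f_i'\big)$$
satisfies $\omega\xi'=-B\xi$, and $\langle v,\xi\rangle=1-\psi\le-1$ on $E$.

We have $w_n=x_n-\nu_n\langle w_n,v\rangle^+v$ and $J^B_\lambda=I-\lambda B+O(\lambda^2)$. Hence, for $n\in I_j$ and $M=M_j$,
$$x_{n+1}=x_n-M^4h_nBx_n+h_n(f_0-J^B_{\lambda_n}x_n)-\chi_nJ^B_{\lambda_n}v+O(\lambda_n^2),$$
where $0\le\chi_n\le K\nu_n$. The points $\zeta_n=\xi(\omega M^4(t_n-j))$ satisfy $\zeta_{n+1}=\zeta_n-M^4h_nB\zeta_n+O(\lambda_n^2)$. Since $B$ is skew,
$$\langle x_{n+1},\zeta_{n+1}\rangle\ge\langle x_n,\zeta_n\rangle+h_n(1-K\|x_n\|)-\chi_n\langle J^B_{\lambda_n}v,\zeta_{n+1}\rangle-K\lambda_n^2.\tag{3.9}$$

Let $j\to\infty$ along a subsequence on which $M_j^4|\omega_j-\omega|\to0$. At a pulse, the phase $\omega M^4(t_{n+1}-j)$ is within
$$M^4|\omega_j-\omega|+2M^4\bar h_j=o(1)$$
of $E$. So $\langle J^B_{\lambda_n}v,\zeta_{n+1}\rangle<0$ at every pulse, once $j$ is large. At the other indices, $\chi_n\le K2^{-n}$.

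If $x_n\to0$, summing (3.9) over $I_j$ would give $o(1)\ge1-o(1)$. Hence $x_n\not\to0$. The proof of (1) now applies to this problem and yields (3.8). A weakly convergent sequence would have $c_k=0$ for all $k\ne0$, so $\{x_n\}$ has no weak limit. □

Choosing $\omega_j\equiv1$ and using Lemma 2.6, we get our first main consequence.

**Corollary 3.3.** *The schedule* (3.3) *with $\omega_j\equiv1$ is admissible in $H$ if and only if $\dim H\le2m(E)$. In particular:*

(1) *for each $m\ge1$ there is a schedule tending to zero which is admissible exactly in the Hilbert spaces of dimension at most $2m$;*

(2) *for $E=E_{1/N}$ with $N\ge2$, the schedule is admissible if $\dim H\le N-1$, and is not admissible if $\dim H\ge2N+1$.*

Next we fix the gate and let the frequencies vary.

**Theorem 3.4.** *Let $\mathcal A\subset\mathcal P$ be an analytic set containing every schedule which tends to zero and is admissible in all Hilbert spaces. Then $\mathcal A$ contains a schedule which tends to zero and is admissible in no Hilbert space of dimension at least $3$.*

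*Consequently, if $\dim H\ge3$, the set of schedules admissible in $H$ is not analytic, and hence not Borel. The same is true of its subset on which the differences of $\{r_n\},\{\lambda_n\},\{\nu_n\}$ tend to zero.*

*Proof.* Take $E=E_{3/4}$, so that $m(E)=1$. Enumerate the finite sequences of natural numbers as $s_1,s_2,\dots$, each one after its proper initial segments. We write $s\preceq s'$ if $s$ is an initial segment of $s'$.

Choose $j_1<j_2<\cdots$ so that the numbers $a_i=M_{j_i}^{-1/2}$ satisfy $a_1\le1/4$ and $a_{i+1}\le a_i^9$. Then
$$\sum_{k>i}a_k\le2a_i^9\le a_i/2.\tag{3.10}$$
Put $\theta_i=1+\sum_{k:\,s_k\preceq s_i}a_k\in[1,2]$. For a tree $S$, let $\Phi(S)$ be the schedule (3.3) with
$$\omega_j=\begin{cases}\theta_i&\text{if }j=j_i\text{ and }s_i\in S,\\1+M_j^{-1/2}&\text{otherwise}.\end{cases}$$
Each coordinate of $\Phi(S)$ depends on at most one coordinate of $S$, so $\Phi$ is continuous.

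**Step 1.** We show that, if $S$ has an infinite branch, then $\Phi(S)$ is admissible in no space of dimension at least $3$.

Let $\omega=1+\sum a_k$, the sum being over the nodes $s_k$ of the branch. For each node $s_i$ of the branch, (3.10) gives
$$M_{j_i}^4|\omega_{j_i}-\omega|\le a_i^{-8}\cdot2a_i^9=2a_i .$$
This tends to zero along the branch, so Theorem 3.2(2) applies.

**Step 2.** We show that, if $S$ is well-founded, then $\Phi(S)$ is admissible in every Hilbert space.

Otherwise, by Theorem 3.2(1), there are $\omega$ and $R$ such that $|\omega_j-\omega|\le R/M_j$ for infinitely many $j$. Only finitely many of these $j$ can fall under the second case in the definition of $\omega_j$. Indeed, infinitely many would force $\omega=1$ and $M_j^{1/2}\le R$.

So there are infinitely many $i$ with
$$s_i\in S,\qquad|\theta_i-\omega|\le Ra_i^2<a_i/4 .$$
If $i<i'$ are two of them, then $|\theta_i-\theta_{i'}|<a_i/2$. Suppose that $s_i\not\preceq s_{i'}$. Then the least index $k$ occurring in exactly one of the sums defining $\theta_i$ and $\theta_{i'}$ satisfies $k\le i$. By (3.10), $|\theta_i-\theta_{i'}|\ge a_k/2\ge a_i/2$, which is impossible. These nodes therefore form an infinite chain in $S$, contrary to well-foundedness.

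**Step 3.** By Step 2, the analytic set $\Phi^{-1}(\mathcal A)$ contains all well-founded trees. By Lemma 2.5, it also contains a tree with an infinite branch. Step 1 then proves the first assertion. If either of the last two sets in the theorem were analytic, taking it as $\mathcal A$ would give a contradiction. □

**Corollary 3.5.** *For any countable family of problems, in arbitrary Hilbert spaces, there is a schedule tending to zero which solves all of them but is not admissible in $\mathbb R^3$.*

*Proof.* The three resolvents are jointly continuous in the point and the parameter; see [7, (3.41), (3.42), (3.50)]. So each $x_n$ depends continuously on the schedule, and the schedules solving a given problem form a Borel set. Apply Theorem 3.4 to the intersection of these countably many sets. □

For comparison, we record an elementary criterion for the case where the three parameter sequences coincide.

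**Proposition 3.6.** *Let $2\le\dim H<\infty$ and $r_n=\lambda_n=\nu_n\to0$. The schedule is admissible in $H$ if and only if*
$$\lim_{t\to\infty}\ \sum_{t\le t_n<t+\delta}\nu_n^2=\infty\quad\text{for every }\delta\in(0,1).\tag{3.11}$$

*Proof.* Assume (3.11), take a problem with $q=0$, and fix $\delta$. By Proposition 3.1(1), for large $i$ we can choose $n_i$ with $t_{n_i}\in[i\delta,(i+1)\delta)$ and $d_{n_i}/\nu_{n_i}\to0$. Every cluster point of $\{x_{n_i}\}$ lies in $D$, by Proposition 3.1(3). It also lies in $B^{-1}0$, because $(w_n-u_n)/\lambda_n\in Bu_n$. So $\operatorname{dist}(x_{n_i},\Omega)\to0$.

We have $\|x_{n+1}-p\|\le\|x_n-p\|+Kh_n$ uniformly in $p\in\Omega$. Hence $\limsup_n\operatorname{dist}(x_n,\Omega)\le2K\delta$. As $\delta$ is arbitrary, $\limsup_n\langle g,x_n\rangle\le0$, and Proposition 3.1(2) gives $x_n\to0$.

Conversely, let $f$ be a unit vector and let $B$ be the normal cone operator of $\mathbb Rf$. Let $A$ be the rotation through $\pi/2$ in a plane containing $f$, extended by zero on the orthogonal complement. Take $C=H$, $T=G=I$, $\mu=\gamma=1$, $V\equiv f$ and $x_0=0$. Then $\Omega=\{0\}$ and $J_\lambda^BA_\nu f=f/(1+\nu^2)$. So $x_n=s_nf$, where $s_n\ge0$ and
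$$s_{n+1}\ge s_n+h_n-s_n(h_n+\nu_n^2).$$
If $s_n\to0$, summing over $t\le t_n<t+\delta$ gives $\delta\le o(1)\big(1+\sum\nu_n^2\big)$, which implies (3.11). □

**Remark 3.7.** 1) In dimension at least $3$, Theorem 3.4 applies to every attempt to weaken the lower bounds of [7, Theorem 3.4] by a Borel condition. If the condition is sufficient, it omits a schedule that works in all Hilbert spaces. If it is necessary, it allows a schedule that fails for a rotation and a half-space in $\mathbb R^3$.

2) The failures come from the interaction of the operators. Every schedule (3.3) solves all problems with $A=0$ and $T=I$, because then $c_0\in dom(B)\subset D$, contrary to (3.6). It also solves all problems in which $B$ is a subdifferential, because cyclic monotonicity and (3.5) force $\int_{\mathbb T}\|\xi'\|^2=0$, contrary to (3.8).

3) Translating the example in Theorem 3.2(2) by $-f_0$ gives one with $V\equiv0$, $G=I$ and $\mu=1$. Hence Corollary 3.3 and Theorem 3.4 also hold when only minimum-norm problems are considered.

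4) Our schedules drop all three lower bounds. We do not decide whether the same phenomena occur when one of the bounds is kept, whether odd critical dimensions $d\ge3$ occur, or whether the admissible schedules in the plane form a Borel set.
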